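\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amsfonts,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\RM}{RM}

\begin{document}

\title{The Zero Coset of a Near-Capacity Polar Slepian-Wolf Code
Fails on Almost Every Binary-Input Discrete Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear Slepian-Wolf code for a uniform binary source is, on
average over its cosets, an equally reliable code for the channel
from the source to the side information. We show that for polar
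codes the zero coset can behave in the opposite way to this average.
Let the information set consist of the indices with Bhattacharyya
parameter at most $\delta_N$, where
$2^{-N^\beta}\le\delta_N\le N^{-2}$ and $0<\beta<1/2$. Such a code
attains the Slepian-Wolf limit. Yet on Lebesgue-almost every
binary-input channel with a given finite output alphabet, the block
error probability of its zero coset tends to one under every
decoder, even with lists of size $2^{N^{1-c}}$ for any $c>0$. For
$\delta_N=2^{-N^\beta}$ the same holds on every asymmetric
binary-output channel, outside a sparse set of lengths. On the
Z-channel with crossover probability above $\sqrt2-1$, successive
cancellation decoding of the zero coset fails at every fixed
positive rate below the symmetric capacity. In all these cases the
information missing at the receiver is $o(N)$ bits.
\end{abstract}

\section{Introduction}\label{intro}

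Suppose that a uniform binary source $X$ is to be described to a
decoder that observes the output $Y$ of a memoryless channel $W$ with
input $X$. The output alphabet $\mathcal{Y}$ is finite throughout,
with at least two letters. The encoder may send the syndrome of the
source word with respect to a linear code \cite{Wyner74}. Chen, He
and Jagmohan \cite{CHJ06} showed that, under density evolution, this
is equivalent to channel coding for an associated output-symmetric
channel. They also questioned the common practice of identifying the
problem with channel coding for $W$ itself. When $W$ is asymmetric
the cosets of a code may differ in quality, and they left open how
the two problems are then related \cite[Example 2]{CHJ06}.

The usual way around this difficulty is to choose the coset at random
\cite[Sec.~6.2]{Gallager68}. Randomization is used in the capacity
theorems for polar codes on asymmetric channels
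\cite{Arikan09,HY13}, and for Reed-Muller codes in \cite{PKCR26}.
There is reason to suspect that it is only a device of proof. For
LDPC codes, the density evolution of the zero coset approaches that
of a random coset as the check degrees grow \cite{WKP05}. For polar
codes, Ar{\i}kan proved that all cosets are equally good on symmetric
channels, and remarked that performance appears relatively
insensitive to the coset \cite{Arikan09}. Implementations normally
use the zero coset, that is, they set all frozen bits to zero.

In this paper we prove that this choice fails asymptotically. On
almost every channel, the polar code defined by any of the usual
Bhattacharyya thresholds is an optimal Slepian-Wolf code whose zero
coset cannot be decoded by any method (Theorem \ref{main}). On
sufficiently noisy Z-channels, lowering the rate does not rescue the
successive cancellation (SC) decoder (Theorem \ref{sc}). We know of
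no earlier result of this kind.

The cause is a family of frozen parity checks of weight
$\Theta(\log N)$. The channel output says almost nothing about such a
check, which is why it is frozen. Its value nevertheless decides how
information is divided among the later synthetic channels. The value
zero always takes information away from one particular channel, and
the code has too little slack there to absorb the loss. A similar
lack of slack underlies the non-universality of polar codes
\cite{HKU09}. Here, however, the code and the decoder are both
designed for the true channel.

Section \ref{review} collects the facts about polar codes that we
need. Section \ref{cosets} computes how one parity check affects
conditional entropy. Optimal decoding is treated in Section
\ref{optimal} and SC decoding in Section \ref{fixedrate}. Section
\ref{conclusion} lists what remains open.

\section{Review of Polar Coding}\label{review}

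Let $N=2^n$, and let $\log$ be to base 2. For a binary-input channel
$U$ with uniform input, let $I(U)$ be the mutual information, and put
\[
m(y)=\frac{U(y|0)-U(y|1)}{U(y|0)+U(y|1)}.
\]
Outputs that never occur are deleted. Let $Z(U)=\E\sqrt{1-m(Y)^2}$ be
the Bhattacharyya parameter and $\lambda(U)=\E\,m(Y)^2$. Then
\begin{equation}\label{basic}
\lambda/2\le 1-Z\le\lambda,\qquad I\ge 1-2Z,
\end{equation}
the last bound following from $I\ge\log\frac{2}{1+Z}$
\cite{Arikan09}. We assume $0<I(W)<1$ and write
$\lambda=\lambda(W)$ from now on, so that $0<\lambda<1$.

Index the coordinates of $\bx\in\F^N$ by $b\in\F^n$. For a string
$t\in\{-,+\}^L$ and $z=(b_{L+1},\dots,b_n)$, define
\begin{equation}\label{transform}
x^t(z)=\sum_{b_1,\dots,b_L}x(b)\prod_{j:\,t_j=+}b_j .
\end{equation}
The $2^L$ coordinates that share $z$ form a \emph{block} $\bx_z$. The
bits $x^t(z)$, $t\in\{-,+\}^L$, are an invertible linear image of
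$\bx_z$. For strings $s$ of length $n$, $x^s$ is a single bit, and
\begin{equation}\label{inverse}
x^t(z)=\sum_{r\in\{-,+\}^{n-L}}x^{tr}\prod_{j:\,r_j=-}(1+z_j).
\end{equation}

Order strings of equal length lexicographically, with $-$ before $+$.
For a uniform block, $W^t$ is the channel from $X^t$ to the output
block and the bits $X^{t'}$, $t'<t$. It is shown in \cite{Arikan09}
that $W^{tr}=(W^t)^r$ up to equivalence, that
$I(U^-)+I(U^+)=2I(U)$, and that
\begin{equation}\label{Zrec}
Z(U^+)=Z(U)^2,\quad Z(U)\le Z(U^-)\le 2Z(U)-Z(U)^2 .
\end{equation}
We also have
\begin{equation}\label{lrec}
\lambda(U^-)=\lambda(U)^2,\qquad
\lambda(U^+)\ge\frac{2\lambda(U)}{1+\lambda(U)}\ge\lambda(U).
\end{equation}
Indeed, the bias $m$ of $U^-$ is $m(Y_1)m(Y_2)$. For $U^+$, the
statistic $(-1)^{X_1+X_2}m(Y_1)+m(Y_2)$ has inner product
$2\lambda(U)$ with $(-1)^{X_2}$ and second moment
$2\lambda(U)+2\lambda(U)^2$, so Cauchy-Schwarz gives the bound.

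Given an information set $\A\subseteq\{-,+\}^n$, the polar code is
\[
\C=\{\bx:\ x^s=0\text{ for all }s\notin\A\}.
\]
Other values of the frozen bits $(x^s)_{s\notin\A}$ give its other
cosets. If $\bX$ is uniform on a coset, then the words $X^t$,
$t\in\{-,+\}^L$, are independent. Each is uniform on a coset of the
code $\C^t$ spanned by the products in (\ref{inverse}) with
$tr\in\A$.

\begin{theorem}[\cite{Arikan09,AT09,MHU16}]\label{polarization}
(a) The average of $\min\{I(W^s),1-I(W^s)\}$ over $s\in\{-,+\}^n$
tends to zero.

(b) The fraction of $s$ with $Z(W^s)\le2^{-N^\beta}$ tends to $I(W)$
if $0<\beta<1/2$, and to zero if $\beta>1/2$.

(c) If $0<\beta<1/2$, there is $\gamma>0$ such that for large $N$ at
least $NI(W)-N^{1-\gamma}$ strings have $Z(W^s)\le2^{-N^\beta}$.
\end{theorem}

{\em Remark}: Part (c) is the moderate deviations bound of
\cite{MHU16}, stated there for symmetric channels. It applies to $W$
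through the associated channel of \cite{CHJ06}, which for uniform $X$
is $W$ preceded by a uniform bit flip known to the receiver. Known
flips change the bias of each $W^s$ only in sign, so they preserve
every $Z(W^s)$.

\begin{example}\label{average}
Fix $0<\beta<1/2$ and let
\begin{equation}\label{threshold}
\A=\{s:Z(W^s)\le\delta_N\},\qquad 2^{-N^\beta}\le\delta_N\le N^{-2}.
\end{equation}
Sending $(X^s)_{s\notin\A}$ is a Slepian-Wolf code whose rate tends
to $H(X|Y)$ and whose SC error probability is at most $N\delta_N$
\cite{Arikan10}. This probability is also the average, over the
cosets of $\C$, of their error probabilities on $W$. Hence all but a
vanishing fraction of the cosets are reliable channel codes, with
rate tending to $I(W)$.
\end{example}

\section{Dependence of Entropy on the Coset}\label{cosets}

Let $V$ be a binary-input channel with bias $m$, and define
\[
q(\omega)=\E\Big[\sqrt{1-m^2}\,e^{2i\omega\artanh m}\Big]
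=q_R(\omega)+iq_I(\omega),
\]
where outputs with $|m|=1$ contribute zero. This transform is
familiar from density evolution \cite{RU08}. It is real for symmetric
channels, and $|q|\le1$ always.

For $v\in\F^w$, let $h(v)$ be the conditional entropy of a uniform
bit $\xi$ given the output of $V$ on the $w$ inputs
$v_1+\xi,\dots,v_w+\xi$. Thus $h(v)$ is the equivocation of a coset
of the repetition code. Write $|u|$ for Hamming weight.

\begin{lemma}\label{fourier}
We have $h(v)=\sum_{u\in\F^w}(-1)^{u\cdot v}\eta_{|u|}$, where
\[
\eta_j=\int_{\mathbb{R}}\rho\,q_R^{\,w-j}(iq_I)^j\,d\omega,\qquad
\rho(\omega)=\frac{1/\ln2}{(1+4\omega^2)\cosh\pi\omega}.
\]
If $4$ divides $w$, then $|\eta_{w/2}|\le2^{-w/2}$, and for
$0<\sigma<\sup|q_I|$ we have $\eta_w\ge C\sigma^w$ with
$C=C(V,\sigma)>0$.
\end{lemma}

\begin{IEEEproof}
For any channel $U$ with natural log-likelihood ratio $\Lambda(y)$,
\[
1-I(U)=\sum_y\sqrt{U(y|0)U(y|1)}\;g(\Lambda(y)),
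\]
where $g$ is the even part of $e^{-\Lambda/2}\log(1+e^\Lambda)$ and
terms with infinite $\Lambda$ vanish. Evaluate the Mellin transform
$\int_0^\infty x^{z-1}\ln(1+x)\,dx=\pi/(z\sin\pi z)$ at
$z=-\frac12+i\omega$ and take real parts. This shows that the Fourier
transform of $g$ is $2\pi\rho$. Hence
$g(\Lambda)=\int\rho\,e^{i\omega\Lambda}d\omega$ and
$\int\rho=g(0)=1$.

Log-likelihood ratios add over the $w$ channel uses, and $v_j=1$
reverses the sign of the $j$th one. Therefore
\[
h(v)=\int\rho\prod_{j=1}^w\big(q_R+(-1)^{v_j}iq_I\big)\,d\omega,
\]
and we expand the product. The bound on $\eta_{w/2}$ follows from
$|q_Rq_I|\le1/2$. Finally $\eta_w=\int\rho\,q_I^w$ has a nonnegative
integrand, and $|q_I|>\sigma$ on some interval.
\end{IEEEproof}

{\em Remark}: The mean of $h$ is $\eta_0$ over all $v$, and
$\eta_0+\eta_w$ over the words of even weight. So for $4\mid w$,
freezing the parity of $v$ to zero can only increase the entropy.

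We shall apply Lemma \ref{fourier} to $V_d=W^{-\cdots-}$, with $e$
minus signs and $d=2^e$. Its bias is a product of $d$ independent
biases of $W$. Let $\sigma_d=\sup|q_I|$ for $V_d$. Although
$\lambda(V_d)=\lambda^d$ decays exponentially, $\sigma_d$ usually
does not.

\begin{definition}
$W$ is \emph{totally asymmetric} if
\[
m(y_1)\cdots m(y_k)\neq-\,m(y'_1)\cdots m(y'_k)
\]
for all $k\ge1$ and all outputs $y_1,\dots,y_k,y'_1,\dots,y'_k$.
\end{definition}

\begin{example}\label{binary}
Let $|\mathcal{Y}|=2$, and suppose $W$ is not a binary symmetric
channel. Its two biases are nonzero and differ in modulus, so the
modulus of a product of $k$ of them determines the sign. Hence $W$ is
totally asymmetric. This covers every Z-channel.
\end{example}

\begin{lemma}\label{survive}
(a) For Lebesgue-almost every $W$ with output alphabet $\mathcal{Y}$,
we have $\sigma_d\ge1-\lambda^d$ for all $d$.

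(b) If $W$ is totally asymmetric, then
$\sigma_d\ge\frac15(d+1)^{-|\mathcal{Y}|}$ for all large $d$.
\end{lemma}

\begin{IEEEproof}
The bias of $V_d$ takes the values $m^\alpha=\prod_ym(y)^{\alpha_y}$,
where $\alpha$ ranges over the at most $(d+1)^{|\mathcal{Y}|}$
multi-indices of sum $d$.

(a) For integers $n_\alpha$ not all zero,
$\sum_\alpha n_\alpha\artanh m^\alpha$ is an analytic function of
$m\in(-1,1)^{\mathcal{Y}}$. It is not identically zero, since its
Taylor term of degree $d$ is $\sum_\alpha n_\alpha m^\alpha$. Every
vector $m$ with entries of both signs is the bias vector of a
strictly positive channel: choose a distribution $P>0$ with
$\sum P(y)m(y)=0$, and let $W(y|x)=P(y)(1+(-1)^xm(y))$. So the sum is
a nonzero analytic function on the connected set of strictly positive
channels, and it vanishes only on a null set. Outside countably many
null sets, the numbers $\artanh m^\alpha$ are thus rationally
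independent for each $d$. By Kronecker's theorem, all the values
$\sin(2\omega\artanh m^\alpha)$ can be brought arbitrarily close to
$1$ at once. Hence $\sigma_d=Z(V_d)\ge1-\lambda^d$.

(b) If $4\lambda^d\le1/2$, the bias of $V_d$ has modulus at most
$1/2$ with probability at least $1/2$. One such value $m_*$ has
probability at least $\frac12(d+1)^{-|\mathcal{Y}|}$. By total
asymmetry, $m_*\neq0$ and $-m_*$ does not occur. So the coefficient
of $\sin(2\omega\artanh|m_*|)$ in the finite sine sum $q_I$ has
modulus at least $\frac{\sqrt3}{4}(d+1)^{-|\mathcal{Y}|}$. Averaging
$q_I$ against this sine over long intervals shows that $\sigma_d$ is
at least half of that modulus.
\end{IEEEproof}

\section{Failure under Optimal Decoding}\label{optimal}

The following theorem is our main result.

\begin{theorem}\label{main}
Let $\A$ be given by (\ref{threshold}), and let $\bX$ be uniform on
the zero coset $\C$ and sent over $W$. Fix $c>0$. In each case below,
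any decoder that outputs at most $2^{N^{1-c}}$ words includes $\bX$
with probability tending to zero.

(a) $W$ lies outside a null set that depends only on $\mathcal{Y}$,
and $n\to\infty$.

(b) $W$ is totally asymmetric, $\delta_N=2^{-N^\beta}$, and
$n\to\infty$ outside a set that depends only on $W$ and $\beta$ and
has $O(\log^2T)$ elements up to $T$.
\end{theorem}

\begin{IEEEproof}
In case (a) we exclude the null set of Lemma \ref{survive}(a).
Decreasing $c$ strengthens the claim, so assume
$c<\min\{\gamma,\beta\}$, with $\gamma$ from Theorem
\ref{polarization}(c). All estimates are for large $n$.

\emph{Step 1: parameters.} Put $a=\log(1/\lambda)$ and
$\kappa=2/(1+\lambda)\in(1,2)$. By Lemma \ref{survive}, we can fix
$d=2^e$ and $\sigma\in(0,\sigma_d)$ with
$\sigma^{2/(ad)}\ge2^{-c/2}$. In case (a) we also arrange that
\begin{equation}\label{extra}
\sigma>\kappa^{-1/4}>2^{-1/2},\qquad\lambda^{-d/4}\ge\kappa .
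\end{equation}
Let $\Delta=\log(1/\delta_N)$, and let $M=2^L$ be the least power of
two with $\lambda^M\le\Delta/N$. Then
\[
\lambda^{M/2}>\Delta/N,\qquad(1-\beta)n/a\le M<2n/a .
\]
We use $B=N/M$ blocks of length $M$. Put $w=M/d=2^\ell$, which tends
to infinity. Lemma \ref{fourier} for $V_d$ gives
\begin{equation}\label{eta}
\eta:=\eta_w\ge C\sigma^w\ge CN^{-c/2}.
\end{equation}
For a block $x\in\F^M$, let $v(x)\in\F^w$ be its transform
(\ref{transform}) by the string $-^e$. This lists the parities of its
$w$ sub-blocks of length $d$.

\emph{Step 2: every block has even weight.} Let $t=-^L$. By
(\ref{basic}), (\ref{Zrec}) and (\ref{lrec}), each continuation $tr$
of length $n$ has
\begin{equation}\label{frozen}
Z(W^{tr})\ge(1-\lambda^M)^B\ge2^{-2\Delta/M}>\delta_N .
\end{equation}
So $X^t=0$, and every $v(\bX_z)$ has even weight.

\emph{Step 3: the blocks are otherwise nearly free.} Let
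$k=\lfloor\frac w2\log\kappa\rfloor$ in case (a) and
$k=\lfloor\beta n\rfloor$ in case (b). In both cases $k\le n/2$, and
(\ref{extra}) and (\ref{eta}) give
\begin{equation}\label{small}
M^2\,2^{-k}/\eta^2\to0 .
\end{equation}
Call $t\in\{-,+\}^L$ \emph{rich} if
$\lambda(W^t)\ge n^2\max\{\Delta,2^k\}/N$. Let $t$ be rich, and let
$r$ have either no minus sign, or a single one among its last $k$
positions. Then (\ref{Zrec}) and (\ref{basic}) give
\[
Z(W^{tr})\le2^{2^k}Z(W^t)^{B/2}
\le2^{2^k}\exp\!\big(-B\lambda(W^t)/4\big)\le\delta_N,
\]
because $B\lambda(W^t)\ge(an/2)\max\{\Delta,2^k\}$. By
(\ref{inverse}), $\C^t$ contains all affine functions of the last $k$
bits of $z$. Hence each $X^t(z)$ is uniform, and $X^t(z)$ and
$X^t(z')$ are independent whenever $z$ and $z'$ differ in their last
$k$ bits.

We next choose a set $\mathcal{T}$ outside which all strings are
rich.

In case (b), exclude those $n$ for which $a2^j$ lies in
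$((1-\beta)n-2\log n,\,(1-\beta)n)$ for some integer $j\ge0$. There
are $O(\log^2T)$ such $n$ up to $T$. For the others,
$\lambda^{M/2}\ge n^2\Delta/N$. By (\ref{lrec}), every string with a
plus sign is then rich. Take $\mathcal{T}=\{-^L\}$.

In case (a), a string with two or more plus signs has
$\lambda(W^t)\ge\lambda^{M/4}\ge\kappa^w\lambda^{M/2}$, by
(\ref{extra}). A string whose only plus sign is at position $j\le e$
has
\[
\lambda(W^t)\ge\big(\kappa\lambda^{2^{j-1}}\big)^{2^{L-j}}
\ge\kappa^w\lambda^{M/2}.
\]
Both kinds are rich, since $w=\Theta(n)$. Let $\mathcal{T}$ consist
of the strings $-^et'$ in which $t'$ has at most one plus sign.

Condition on $G=(X^t)_{t\in\mathcal{T}}$. By (\ref{transform}), this
fixes $u\cdot v(\bX_z)$ for all $z$ and all $u\in\mathcal{U}$, where
$\mathcal{U}=\{\mathbf0,\mathbf1\}$ in case (b) and $\mathcal{U}$ is
the Reed-Muller code $\RM(1,\ell)$ in case (a). Each block is uniform
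subject to these constraints. Blocks whose indices differ in the last
$k$ bits are independent.

The words of $\mathcal{U}\setminus\{\mathbf0,\mathbf1\}$ have weight
$w/2$, and there are fewer than $2w$ of them. Lemma \ref{fourier} and
Step 2 therefore give $\E[h(v(\bX_z))|G]=\eta_0+\eta$ in case (b). In
case (a) this holds up to an error of at most
$2w2^{-w/2}=o(\eta)$. In both cases
\begin{equation}\label{excess}
\E[h(v(\bX_z))\,|\,G]\ge\eta_0+\eta/2 .
\end{equation}

\emph{Step 4: a subcode with too high a rate.} Let $t_0=-^e+^\ell$,
and give $S=(X^t)_{t<t_0}$ to the decoder. This reveals exactly each
$v(\bX_z)$ up to complementation. Given $S$, the word $\bX$ is
uniform on $2^K$ possibilities, where $K$ counts the $s\in\A$ whose
prefix of length $L$ is at least $t_0$.

For $x\in\F^M$, let $\mathcal{E}(x)$ be the set of blocks $x'$ with
$v(x')\in\{v(x),v(x)+\mathbf1\}$. Let $Q_x$ be the output
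distribution for an input uniform on $\mathcal{E}(x)$, and put
\[
\varphi(x)=D\big(W^{\otimes M}(\cdot|x)\,\|\,Q_x\big)\in[0,M].
\]
The mean of $\varphi$ on $\mathcal{E}(x)$ is the mutual information
for that input. By the chain rule it equals
\begin{equation}\label{classmean}
1-h(v(x))+w(I_0+I_1)/2,
\end{equation}
where $I_j$ is the mutual information for a uniform word of length
$d$ and parity $j$. Let $J$ be the mean of $\varphi$ on all of
$\F^M$. The chain rule also gives $J=\sum_{t\ge t_0}I(W^t)$.

By Theorem \ref{polarization}(c) and (\ref{basic}),
$\sum_{s\notin\A}I(W^s)\le N^{1-\gamma}+1$. Since
$BI(W^t)=\sum_rI(W^{tr})$, we get
\begin{equation}\label{rate}
BJ\le K+N^{1-\gamma}+1 .
\end{equation}
On the other hand, all words of $\mathcal{U}$ have even weight. So,
given $G$, each block is uniform on a union of sets $\mathcal{E}(x)$.
Now (\ref{excess}) and (\ref{classmean}) yield
\begin{equation}\label{deficit}
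\E[\varphi(\bX_z)\,|\,G]\le J-\eta/2 .
\end{equation}

\emph{Step 5: the converse.} Put
\[
\imath=\sum_z\log\frac{W^{\otimes M}(\bY_z|\bX_z)}{Q_{\bX_z}(\bY_z)}.
\]
Given $\bX$, its terms are independent and of size $O(M)$, and its
mean is $\sum_z\varphi(\bX_z)$. Given $G$, that mean has variance at
most $B^2M^22^{-k}$, by Step 3. Apply Chebyshev's inequality twice,
using (\ref{small}), (\ref{deficit}) and $B\ge2^k$. With probability
tending to one,
\[
\imath\le BJ-B\eta/4\le K-B\eta/8,
\]
where the second inequality follows from (\ref{rate}) and
(\ref{eta}).

We finish with the change of measure of \cite{VH94}. The distribution
$Q=\prod_zQ_{\bX_z}$ depends only on $S$. Given $S$, each pair
$(\bx,\mathbf{y})$ with $\imath\le K-B\eta/8$ has probability at most
$2^{-B\eta/8}Q(\mathbf{y})$. Summing over $\mathbf{y}$ and over the
decoder's list, the probability of success is at most
\[
o(1)+2^{N^{1-c}-B\eta/8}.
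\]
This tends to zero, because $B\eta=\Omega(N^{1-c/2}/n)$.
\end{IEEEproof}

{\em Remark}: With uniform inputs, $W$ and its associated symmetric
channel define equivalent sources in the sense of
\cite[Definition 3]{CHJ06}, and they give the same code $\C$. On the
symmetric channel, $\C$ has error probability at most $N\delta_N$.
The reliability of a single coset is therefore not preserved by this
equivalence, even for optimal codes.

The size of the lists in Theorem \ref{main} cannot be made
exponential in $N$.

\begin{theorem}\label{sublinear}
Let $\A$ be given by (\ref{threshold}), or let it consist of
$\lfloor NR\rfloor$ strings with the smallest $Z(W^s)$, where
$0<R<I(W)$. If $\bX$ is uniform on any coset of $\C$, then
$H(\bX|\bY)=o(N)$, uniformly in the coset.
\end{theorem}

\begin{IEEEproof}
Fix $L$. For each $t\in\{-,+\}^L$, the all-plus continuation of $t$
has $Z=2^{-\Omega(N)}$. It lies in $\A$ for large $N$, by
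(\ref{threshold}) or Theorem \ref{polarization}(b). So every block of
length $2^L$ is uniform, and
\[
H\big(X^t\,|\,\bY,(X^{t'})_{t'<t}\big)\le N2^{-L}(1-I(W^t)).
\]
The left side is also at most $\dim\C^t\le2N2^{-L}I(W^t)$, since
$I(W^s)\ge1/2$ on $\A$ for large $N$. Sum the smaller bound over $t$,
let $L\to\infty$, and use Theorem \ref{polarization}(a).
\end{IEEEproof}

\section{Successive Cancellation at Fixed Rate}\label{fixedrate}

Theorem \ref{main} concerns rates tending to $I(W)$. One may hope
that a fixed rate margin removes the problem. For SC decoding it need
not.

\begin{theorem}\label{sc}
Let $W(0|0)=1$ and $W(0|1)=1-W(1|1)=\epsilon$, where
$\sqrt2-1<\epsilon<1$. Fix $0<R<I(W)$, and let $\A$ consist of
$\lfloor NR\rfloor$ strings with the smallest $Z(W^s)$. Then the
block error probability of the zero coset under SC decoding tends to
one.
\end{theorem}

We first record a crude bound, valid for every channel.

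\begin{lemma}\label{crude}
If $s$ has $i$ minus signs and $j$ plus signs, then
$-\ln Z(W^s)\ge2^j(\lambda/8)^{2^i}$.
\end{lemma}

\begin{IEEEproof}
Let $\psi=-\ln Z$. A plus step doubles $\psi$. By (\ref{Zrec}), a
minus step leaves at least $(1-e^{-\psi})^2$ and at least
$\psi-\ln2$, hence at least $\psi\min\{\psi,1\}/4$. Initially
$\psi\ge\lambda/2$. Induction gives $\psi\ge2^j\theta_i$, where
$\theta_0=\lambda/2$ and $\theta_{i+1}=\theta_i^2/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{sc}]
Multiply each bias computed by the decoder by $(-1)$ to the power of
the true bit that it estimates, and call the result a \emph{message}.
While all decisions are correct, the messages obey the following
recursion. They start from $\mu=(-1)^{x(b)}m(y(b))$. A minus step
maps $(\mu,\mu')$ to $\mu\mu'$, and a plus step adds the values of
$\artanh\mu$. All messages lie in $(-1,1]$. Decoding fails if this
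recursion gives a negative message for some $s\in\A$.

\emph{Step 1: parameters.} Here
$\lambda=(1-\epsilon)/(1+\epsilon)<\epsilon$, so
$\varrho=\ln\epsilon/\ln\lambda$ lies in $(0,1)$. Fix $\zeta>0$ with
$(1+2\zeta)\varrho/2\le1/2-4\zeta$. By Theorem
\ref{polarization}(b), for large $N$,
\begin{equation}\label{sandwich}
\{Z\le2^{-N^{1/2+\zeta}}\}\subseteq\A
\subseteq\{Z\le2^{-N^{1/2-\zeta}}\}.
\end{equation}
Let $w=2^\ell$ be the least power of two with
$\lambda^w\le N^{-1/2-\zeta}$. Then $w=\Theta(n)$ and
\begin{equation}\label{range}
N^{-1/2+4\zeta}\le\epsilon^{w/2}\le N^{-\varrho/4}.
\end{equation}
We use blocks of length $w$. As in (\ref{frozen}), each block of a
codeword has even weight.

\emph{Step 2: one block.} Put $\alpha=\ln(1/\epsilon)$. For a block
of weight $w/2-j$, the message for the string $+^\ell$ is
$\tanh(\alpha j)$ with probability $\epsilon^{w/2-j}$, and $1$
otherwise. So for $p\in\{1,2,4\}$,
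\[
1-\E\mu^p=\epsilon^{w/2}g_p(\alpha j),\qquad
g_p(x)=e^x(1-\tanh^px).
\]
We have $0\le g_p\le4\sech$. The even parts of $g_1$ and $g_2$ equal
$\sech$, and that of $g_4$ equals $(1+\tanh^2)\sech$. Define
\[
A=\sum_{j\in\mathbb{Z}}\sech(\alpha j),\qquad
A_p=2\sum_{j\text{ even}}g_p(\alpha j).
\]
Then
\begin{equation}\label{order}
A<A_1=A_2<A_4 .
\end{equation}
The first inequality holds because Poisson summation gives
\[
A_2-A=\sum_j(-1)^j\sech(\alpha j)
=\frac\pi\alpha\sum_{j\text{ odd}}\sech\frac{\pi^2j}{2\alpha}>0.
\]
Put $\nu=\epsilon^{w/2}2^{-w}\binom{w}{w/2}$. By dominated
convergence, the mean of $1-\E\mu^p$ over all blocks of even weight
is $(A_p+o(1))\nu$. Averaging over all blocks instead gives
\begin{equation}\label{nominal}
1-\lambda(W^{+^\ell})=(A+o(1))\nu .
\end{equation}

\emph{Step 3: groups of blocks.} Let $k_1$ be the least integer with
$2^{k_1}\nu\ge(\zeta/A_2)\ln N$. It suffices to treat a subsequence
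along which $2^{k_1}\nu/\ln N$ has a limit $\tau$, so that
$\zeta\le\tau A_2\le2\zeta$. By (\ref{range}),
\[
N^{\varrho/4}\le2^{k_1}\le N^{1/2-4\zeta+o(1)}.
\]
A \emph{group} is a set of $2^{k_1}$ blocks sharing
$b_{\ell+k_1+1},\dots,b_n$. We claim that, with probability tending
to one over $\bX$, the average of $1-\E[\mu^p|\bX]$ over a group is
$(A_p+o(1))\nu$, uniformly over all groups.

By Lemma \ref{crude} and (\ref{sandwich}), there is a constant $r_0$
such that all strings with at most $\ell-r_0$ minus signs lie in
$\A$. So $\C$ contains $\RM(\ell-r_0,n)$. Fix an integer $D$ with
$\varrho2^{D-3}>1$, put $r=r_0+D-1$, and condition on the coset of
$\bX$ modulo the subcode $\RM(\ell-r-1,\ell)\otimes\RM(D,n-\ell)$.
Since $\RM(D,n-\ell)$ has dual distance $2^{D+1}$ \cite{MS77}, any
$2^D$ blocks are now independent. Each block is uniform on a coset of
$\RM(\ell-r-1,\ell)$ whose words have even weight.

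The characteristic function of the weight of such a block is
\[
\sum_{u\in\RM(r,\ell)}\pm
\Big(\frac{1+e^{i\theta}}2\Big)^{w-|u|}
\Big(\frac{1-e^{i\theta}}2\Big)^{|u|}.
\]
The terms $u=\mathbf0,\mathbf1$ have sign $+$ and give the
characteristic function for a uniform block of even weight. Each
other $u$ has $\min\{|u|,w-|u|\}\ge2^{-r}w$, so its term has modulus
at most $2^{-2^{-r}w}$. There are only $2^{O(\ell^r)}$ such terms.
The two weight distributions therefore differ by $2^{-\Omega(w)}$ at
each point.

It follows that $(1-\E[\mu^p|\bX])/\nu$ has conditional mean
$A_p+o(1)$ for each block. This variable is bounded by $O(\sqrt w)$.
By Markov's inequality for the central moment of order $2^D$, its
average over a group deviates from its mean by more than $1/n$ with
probability
\[
O\big((n^2w2^{-k_1})^{2^{D-1}}\big)=o(1/N).
\]
A union bound proves the claim. Fix such a codeword from now on, so
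that messages from disjoint sets of coordinates are independent.

\emph{Step 4: sums of weak messages.} For constants $0<a<a'$, say
that a family of variables has \emph{type} $(a,a')$ if, uniformly,
\[
|\E\mu|\le N^{-a+o(1)},\quad\E\mu^2=N^{-a+o(1)},\quad
\E\mu^4\le N^{-a'+o(1)}.
\]
If $\mu$ is a message of this type, then so is the variable
$\tilde\mu=\artanh(\mu)1\{|\mu|\le1/2\}$, because
$|\tilde\mu-\mu|\le2\mu^2$. Moreover
$\Pr\{|\mu|>1/2\}\le16\,\E\mu^4$. Combine $F$ independent such
messages by plus steps. Except with probability $FN^{-a'+o(1)}$, the
result is $\tanh\Sigma$, where $\Sigma$ is the sum of the
$\tilde\mu$, and
\begin{gather}
|\E\Sigma|\le FN^{-a+o(1)},\qquad
\operatorname{Var}\Sigma=FN^{-a+o(1)},\label{moments}\\
\E(\Sigma-\E\Sigma)^4\le(F^2N^{-2a}+FN^{-a'})N^{o(1)}.\label{fourth}
\end{gather}

\emph{Step 5: information bits that cannot be decoded.} After
$+^\ell$, take $k_1$ minus steps. By Step 3, each resulting message
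has $\E\mu^p=N^{-\tau A_p+o(1)}$, so it has type
$(\tau A_2,\tau A_4)$. By (\ref{nominal}), however, the synthetic
channel $U$ for this string has $\lambda(U)=N^{-\tau A+o(1)}$.

Using (\ref{order}), fix $0<a_0<\tau\min\{A_2-A,A_4-A_2\}$. Take
$k_2$ plus steps, with $2^{k_2}=N^{\tau A_2-a_0+o(1)}$. The synthetic
channel now has $Z\le\exp(-2^{k_2}\lambda(U)/2)\to0$. By
(\ref{moments}) and (\ref{fourth}), $\Sigma$ has type $(a_0,2a_0)$.
So do the messages, since $|\tanh x-x|\le x^2$, $|\tanh x|\le|x|$,
and the exceptional event has probability at most $N^{-2a_0+o(1)}$.

Next take a fixed number $k_3$ of minus steps, with
$a_1=2^{k_3}a_0\ge2$. The synthetic channel still has $Z\le1/2$,
while the messages have type $(a_1,2a_1)$.

Finally fix $k_5$, and take plus steps until exactly $k_5$ levels
remain. Each output combines $F$ messages, where
\[
N\ge F=2^{n-\ell-k_1-k_2-k_3-k_5}\ge N^{1/2+2\zeta-o(1)}.
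\]
All $2^{k_5}$ continuations of this string have $Z\le2^{k_5-F}$. By
(\ref{sandwich}) they lie in $\A$.

For these last sums, the exceptional event has vanishing probability.
By (\ref{moments}),
$|\E\Sigma|/\sqrt{\operatorname{Var}\Sigma}\le N^{-1/2+o(1)}$. The
fourth-moment Lyapunov ratio is at most $N^{o(1)}/F$. By the central
limit theorem, each of the $2^{k_5}$ independent remaining messages
is negative with probability tending to $1/2$, and zero with
probability tending to zero.

If these messages are all nonzero and one is negative, then some
continuation has a negative message; compare the treatment of
rate-one nodes in \cite{AK11}. To see this, pair them for the next
step. If some pair has opposite signs, follow the minus branch, and
otherwise follow the plus branch. Either way the new messages are
nonzero and one is negative.

So SC decoding succeeds with probability at most
$2^{-2^{k_5}}+o(1)$. Since $k_5$ is arbitrary, the theorem follows.
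\end{IEEEproof}

\section{Conclusion}\label{conclusion}

On almost every binary-input discrete channel, the polar code
(\ref{threshold}) attains the Slepian-Wolf limit and is nevertheless
unreliable as a channel code under every decoder. The random coset in
the polar coding theorem thus cannot in general be replaced by the
zero coset.

The results are asymptotic. Our proofs need very large lengths and
say nothing about the lengths used in practice. Two questions remain.
One is whether Theorem \ref{sc} extends to all totally asymmetric
channels. The other is whether any binary linear code that attains
the Slepian-Wolf limit for a uniform source can have a coset with
equivocation linear in $N$. By Theorem \ref{sublinear}, the polar
codes considered here do not.

\end{document}
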